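\documentclass[11pt,a4paper]{article}

\usepackage[margin=2.55cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist{leftmargin=2em}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sB}{\mathsf{B}}
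\newcommand{\sF}{\mathsf{F}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Dom}{Dom}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The Optimal $L^2$ Decay Rate for\\ Hessian-free High-resolution Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hessian-free high-resolution (HFHR) dynamics is a Langevin diffusion with
friction $\gamma$ and an additional position diffusion of strength $\alpha$.
Lv, Wang, Wang and Zhu recently proved an $L^2$ decay rate for it which is
at most of order $\gamma$. We show that this friction saturation does not
occur, and we find the exact worst-case rate. If the target satisfies a
Poincar\'e inequality with constant $m$ and $\gamma\leq\alpha m$, the decay
exponent is at least $\min\{(\alpha m+\gamma)/2,\ \gamma+1/\alpha\}$. This
needs no convexity, derivative bound or compactness, it includes $\gamma=0$,
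and Gaussian targets show that it cannot be increased. For $\gamma>\alpha m$
and a Hessian lower bound $-K$, the optimal exponent is $(\alpha m+\gamma)/2$
or the root of an explicit cubic. For all parameters, the worst-case inverse
relaxation time is of order
$\min\{\gamma+1/\alpha,\ \alpha m+m\gamma/(m+K+\gamma^2)\}$. The main tool is
an inequality between consecutive Hermite levels of the resolvent equation
that involves no derivative of the potential.
\end{abstract}

\paragraph{Keywords.}
Hessian-free high-resolution; hypocoercivity; Poincar\'e inequality;
nonconvex potential; optimal convergence rate.

\section{Introduction}

Let $U:\R^d\to\R$ be a potential, and suppose that we wish to sample from
\[
  \mu(\dd q):=Z_U^{-1}e^{-U(q)}\,\dd q .
\]
For this purpose Li, Zha and Tao \cite{LZT} introduced the
\emph{Hessian-free high-resolution} (HFHR) dynamics
\begin{equation}\label{eq:SDE}
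\begin{cases}
  \dd q_t=(p_t-\alpha\nabla U(q_t))\,\dd t+\sqrt{2\alpha}\,\dd W_t^q,\\
  \dd p_t=(-\nabla U(q_t)-\gamma p_t)\,\dd t+\sqrt{2\gamma}\,\dd W_t^p,
\end{cases}
\end{equation}
driven by two independent Brownian motions. It preserves
$\pi:=\mu\otimes\kappa$, where $\kappa$ is the standard Gaussian law, and it
reduces to \emph{underdamped Langevin dynamics} (ULD) when $\alpha=0$.

The result closest to ours is due to Lv, Wang, Wang and Zhu
\cite[Theorem~3.1]{LWWZ}. They assume a Poincar\'e inequality for $\mu$ with
constant $m$, bounds on $\nabla^2U$ and $\Delta U$ in terms of
$\abs{\nabla U}$, and compactness of $H^1(\mu)\hookrightarrow L^2(\mu)$. For
$\alpha\geq0$ and $\gamma>0$ they obtain $L^2(\pi)$ decay at the rate
\begin{equation}\label{eq:old}
  c\min\left\{\gamma,\ \alpha m+\frac{m\gamma}{(\sqrt m+R+\gamma)^2}\right\}.
\end{equation}
Here $c$ is an unspecified universal constant, and $R$ measures
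nonconvexity, with $R=\sqrt K$ if $\nabla^2U\succeq-K\Id$. For ULD, this order
was found by Cao, Lu and Wang \cite{CLW}, and Fan, Li and Lu \cite{FLL}
obtained it with explicit constants for semiconvex potentials.

Several other estimates are available for $\alpha>0$. Eberle and L\"orler
\cite[Section~3.3]{EL} bound the relaxation time through a singular value gap.
Their rate, as recalled in \cite[Remark~3.4]{LWWZ}, uses two-sided Hessian
bounds. Cortild, Delplancke, Oudjane and Peypouquet \cite{CDOP} prove entropy
decay at a rate proportional to $\min\{\alpha,\gamma\}$ under a logarithmic
Sobolev inequality. The Wasserstein rate $\alpha m+m/\gamma$ of \cite{LZT}
holds for smooth strongly convex potentials, in a parameter range where it is
below $\gamma$.

All of these rates are $O(\gamma)$. The energy identity explains why: a
function of $p$ alone is dissipated only by friction. For a Gaussian target,
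on the other hand, a $2\times2$ eigenvalue computation shows that
\eqref{eq:SDE} converges even at $\gamma=0$. We prove that every target with a
Poincar\'e inequality behaves in this way, and that for $\gamma\leq\alpha m$
the Gaussian targets are the worst case.

\paragraph{Contributions.}
\begin{itemize}
\item For $0\leq\gamma\leq\alpha m$, Theorem~\ref{thm:main} gives the decay
exponent
\[
  \min\left\{\frac{\alpha m+\gamma}{2},\ \gamma+\frac1\alpha\right\}
\]
under the Poincar\'e inequality alone. For $m=\alpha=1$ this is at least
$1/2$, while \eqref{eq:old} vanishes as $\gamma\to0$.
\item The theorem also covers $\gamma>\alpha m$, where curvature matters. For
every $(m,K,\alpha,\gamma)$ our exponent is optimal, including its numerical
constant.
\item Up to universal factors, the optimal rate is \eqref{eq:old} with
$R=\sqrt K$ and with the first entry $\gamma$ replaced by $\gamma+1/\alpha$
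(Corollary~\ref{cor:order}). In particular we recover
\cite[Theorem~3.1]{LWWZ} without its compactness assumption.
\end{itemize}

Our proof works with the resolvent. It uses the classical Hermite expansion
in the momentum \cite{Risken}, and the argument of Helffer and Sj\"ostrand
\cite{HS} to return to the semigroup. For $\gamma>\alpha m$ we combine two
known devices: the momentum reversal symmetry, used for kinetic spectra in
\cite{HHS}, and the elliptic test function of $L^2$ hypocoercivity
\cite{DMS,BFLS,FLL}. The main new step is the treatment of $\gamma<\alpha m$
in Lemmas~\ref{lem:step} and~\ref{lem:weights}.

\paragraph{Organization.}
Section~\ref{sec:setup} fixes the notation and assumptions.
Section~\ref{sec:main} states the results and proves the decay estimate.
Section~\ref{sec:sharp} proves optimality, and Section~\ref{sec:conclusion}
concludes. The semigroup is constructed in Appendix~\ref{app:semigroup}, and
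an elementary inequality for quadratic forms is checked in
Appendix~\ref{app:weights}.

\section{Preliminaries and Assumptions}\label{sec:setup}

\paragraph{Notation.}
Throughout, $U\in C^2(\R^d)$, $Z_U<\infty$, $\alpha,\gamma\geq0$ and
$\alpha+\gamma>0$. Functions are complex valued and inner products are linear
in the first argument. Norms without a subscript are those of $L^2(\pi)$, and
$L_0^2(\pi)$ is the subspace of centered functions. With
$\nabla_q^*F=-\nabla_q\cdot F+\nabla U\cdot F$ and
$\nabla_p^*F=-\nabla_p\cdot F+p\cdot F$, the generator of \eqref{eq:SDE} is
\[
  \cL:=\cL_{\rm ham}-\alpha\nabla_q^*\nabla_q-\gamma\nabla_p^*\nabla_p,
  \qquad
  \cL_{\rm ham}:=p\cdot\nabla_q-\nabla U\cdot\nabla_p .
\]
We use the same letter for its closure from $C_c^\infty(\R^{2d})$. It
generates a semigroup $S_t$ (Proposition~\ref{prop:semigroup}), whose operator
norm on $L_0^2(\pi)$ is denoted by $\norm{S_t}_0$. The operator
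$A_q:=\nabla_q^*\nabla_q$ is self-adjoint in $L^2(\mu)$ with core
$C_c^\infty(\R^d)$. This standard fact needs only $U\in C^2$; see the first
half of the proof of \cite[Lemma~A.4]{LWWZ}.

\begin{assumption}[Position Poincar\'e inequality]\label{ass:PI}
For some $m>0$, all $u\in H^1(\mu)$ satisfy
$m\Var_\mu(u)\leq\norm{\nabla u}^2$.
\end{assumption}

\begin{assumption}[Curvature parameter]\label{ass:K}
For some $K\in[0,\infty]$, all $u\in C_c^\infty(\R^d)$ satisfy
\[
  \norm{\nabla^2u}^2\leq\left(1+\frac Km\right)\norm{A_qu}^2,
\]
where the Hessian carries the Frobenius norm. For $K=\infty$ nothing is
assumed.
\end{assumption}

\begin{remark}[Sufficient conditions]\label{rem:K}
Assumption~\ref{ass:PI} gives $m\norm{\nabla u}^2\leq\norm{A_qu}^2$. By
Bochner's identity
$\norm{\nabla^2u}^2=\norm{A_qu}^2-\ip{\nabla^2U\nabla u}{\nabla u}$,
Assumption~\ref{ass:K} therefore holds whenever $\nabla^2U\succeq-K\Id$. Under
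the derivative bounds of \cite{LWWZ}, Lemma~A.3 there states that
$\norm{\nabla^2u}^2\leq C(\norm{A_qu}^2+R^2\norm{\nabla u}^2)$ with a universal
$C\geq1$. Then Assumption~\ref{ass:K} holds with $m+K=C(m+R^2)$.
\end{remark}

We now define the exponent $\Lambda=\Lambda(m,K,\alpha,\gamma)$. At \emph{low
friction}, meaning $\gamma\leq\alpha m$, let
\begin{equation}\label{eq:low}
  \Lambda:=\min\left\{\frac{\alpha m+\gamma}2,\ \gamma+\frac1\alpha\right\}.
\end{equation}
At \emph{high friction}, meaning $\gamma>\alpha m$, let $\Lambda:=\alpha m$ if
$K=\infty$. For $K<\infty$ put $\ell:=m+K$ and
\begin{gather}
  \Gamma(\nu):=\gamma-\nu+\alpha\ell+\frac{2\ell}{2\gamma-\nu},\notag\\
  \Lambda:=\max\left\{\nu\in\Big[\alpha m,\frac{\alpha m+\gamma}2\Big]:\
  (\nu-\alpha m)\,\Gamma(\nu)\leq m\right\}.\label{eq:high}
\end{gather}
The function $(\nu-\alpha m)(\gamma-\nu)$ is strictly increasing on this
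interval, and hence so is $(\nu-\alpha m)\Gamma(\nu)$. Thus $\Lambda$ is either
the right endpoint or the only root in the interval of the cubic equation
$(\nu-\alpha m)\Gamma(\nu)=m$, and it depends continuously on the parameters.

\section{Continuous-Time Analysis}\label{sec:main}

\subsection{Optimal \texorpdfstring{$L^2$}{L2} decay rate for HFHR dynamics}

\begin{theorem}[Optimal $L^2$ decay for HFHR]\label{thm:main}
Let $m>0$, $K\in[0,\infty]$, and $\alpha,\gamma\geq0$ with $\alpha+\gamma>0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Under Assumptions~\ref{ass:PI} and~\ref{ass:K}, with $C=65e^3$,
\begin{equation}\label{eq:main}
  \norm{S_t}_0\leq C(1+\Lambda t)^2e^{-\Lambda t}\qquad\text{for all }t\geq0.
\end{equation}
If $\gamma\leq\alpha m$, only Assumption~\ref{ass:PI} is needed.
\item For every $\varepsilon>0$ there are a dimension $d$ and a potential $U$
satisfying Assumption~\ref{ass:PI} and $\nabla^2U\succeq-K\Id$ such that
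\[
  \norm{S_t}_0\geq e^{-(\Lambda+\varepsilon)t}\qquad\text{for all }t\geq0.
\]
This potential has bounded Hessian, and $\abs{\nabla U(q)}\to\infty$ as
$\abs q\to\infty$. If $\gamma\leq\alpha m$, it can be taken quadratic with
$d=1$.
\end{enumerate}
\end{theorem}

The potentials in (ii) satisfy all the assumptions of
\cite[Theorem~3.1]{LWWZ}, so those assumptions do not allow a better exponent.
The next statement has the form of \eqref{eq:old}. We read $1/0$ as $\infty$.

\begin{corollary}[Order of the rate]\label{cor:order}
Set
\[
  \nu^\sharp:=\min\left\{\gamma+\frac1\alpha,\
  \alpha m+\frac{m\gamma}{m+K+\gamma^2}\right\}.
\]
Then $\nu^\sharp/3\leq\Lambda\leq2\nu^\sharp$. Under Assumptions~\ref{ass:PI}
and~\ref{ass:K},
\[
  \norm{S_t}_0\leq4Ce^{-\nu^\sharp t/6}.
\]
The supremum over these potentials of the relaxation time
$\inf\{t:\norm{S_t}_0\leq e^{-1}\}$ equals $1/\nu^\sharp$ up to universal
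factors.
\end{corollary}

By Remark~\ref{rem:K}, this contains \cite[Theorem~3.1]{LWWZ} for each of the
three choices of $R$ made there. Since $S_t$ and $S_t^*$ have the same norm on
$L_0^2(\pi)$, the laws $\rho_t=(S_t^*h_0)\pi$ issued from a density
$h_0\in L^2(\pi)$ satisfy
$\chi^2(\rho_t\Vert\pi)\leq\norm{S_t}_0^2\,\chi^2(\rho_0\Vert\pi)$.

\begin{corollary}[Necessity of the Poincar\'e inequality]\label{cor:iff}
Let $\alpha>0$ and $\gamma\geq0$. Then $\norm{S_t}_0$ decays exponentially if
and only if $\mu$ satisfies a Poincar\'e inequality.
\end{corollary}

\begin{remark}[Zero friction]
At $\gamma=0$ the momentum has neither noise nor damping, and
$\Lambda=\min\{\alpha m/2,1/\alpha\}$. The best choice is $\alpha=\sqrt{2/m}$,
which gives $\Lambda=\sqrt{m/2}$ for convex and nonconvex targets alike. This
is a statement about continuous time. A large $\alpha$ makes \eqref{eq:SDE}
more costly to discretize, and we make no claim on iteration complexity.
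\end{remark}

\subsection{Functional framework and the Hermite-level estimate}

For $\alpha,\gamma>0$ we use, as in \cite{LWWZ}, the form on $H^1(\pi)$ given by
\[
  \mathfrak a(f,g):=\alpha\ip{\nabla_qf}{\nabla_qg}
  +\gamma\ip{\nabla_pf}{\nabla_pg}
  -\ip{\nabla_qf}{\nabla_pg}+\ip{\nabla_pf}{\nabla_qg}.
\]
The following proposition, proved in Appendix~\ref{app:semigroup}, reduces both
degenerate cases to this one.

\begin{proposition}[HFHR semigroup]\label{prop:semigroup}
The closure of $(\cL,C_c^\infty(\R^{2d}))$ generates a strongly continuous
contraction semigroup $S_t$ on $L^2(\pi)$, which preserves constants and means.
For fixed $t$ and $f$, the map $(\alpha,\gamma)\mapsto S_tf$ is continuous. If
$\alpha,\gamma>0$, then $-\cL$ is the operator associated with $\mathfrak a$,
and $S_t$ is analytic.
\end{proposition}

In particular, $S_t$ is the only strongly continuous semigroup whose generator
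extends $(\cL,C_c^\infty)$. For $\gamma>0$ it is thus the semigroup of
\cite{LWWZ}.

\paragraph{The resolvent equation in Hermite levels.}
Let $\cH_n\subset L^2(\pi)$ be the eigenspace of $\nabla_p^*\nabla_p$ with
eigenvalue $n\geq0$. We write $f_n$ for the component of $f$ in $\cH_n$, and
$f_{-1}=0$. The operator $\nabla_q$ preserves the level, $\nabla_p$ lowers it
by one, and $D:=\nabla_p^*\nabla_q$ raises it by one.

For the rest of this subsection, let $\alpha,\gamma>0$, let
Assumption~\ref{ass:PI} hold, and consider
\begin{equation}\label{eq:resolvent}
  f\in\Dom(\cL)\cap L_0^2(\pi),\qquad
  \lambda=\nu+i\omega\in\mathbb C,\qquad h:=-\cL f-\lambda f .
\end{equation}
Put $e_n:=\norm{f_n}^2$ and $g_n:=\norm{\nabla_qf_n}^2$. Testing
\eqref{eq:resolvent} against $\Phi\in\cH_n\cap H^1(\pi)$ gives
\begin{equation}\label{eq:level}
  \ip{\alpha\nabla_qf_n+\nabla_pf_{n+1}}{\nabla_q\Phi}
  =\ip{(\lambda-\gamma n)f_n+Df_{n-1}+h_n}{\Phi}.
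\end{equation}
Testing against $f$ gives the energy identity
\begin{equation}\label{eq:energy}
  \sum_{n\geq0}\cE_n=\re\ip hf,\qquad
  \cE_n:=\alpha g_n+(\gamma n-\nu)e_n .
\end{equation}
The difficulty at low friction is that $\cE_n$ can be negative for all
$1\leq n<\nu/\gamma$, because $f_n$ may be nearly independent of $q$. The
number of such levels is unbounded as $\gamma\to0$.

\paragraph{Iterated gradients.}
Let $\cP_n\subset\cH_n$ be the space of functions $D^nu$, where $u=u(q)$ is the
sum of a polynomial and a function in $C_c^\infty(\R^d)$. A Poincar\'e
inequality implies that all moments of $\mu$ are finite
\cite[Section~4.4]{BGL}, so $\cP_n\subset H^1(\pi)$. Let $P_n$ be the orthogonal
projection onto the closure of $\cP_n$, and let $\Pi_q$ denote integration in
$q$ against $\mu$.

Homogeneous polynomials $u$ of degree $n$ produce all Hermite polynomials of
degree $n$ in $p$. Hence $\Pi_q\cH_n\subset\cP_n$, and $\Pi_qP_n=\Pi_q$ on
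$\cH_n$. Moreover, $\partial_{p_j}D=D\partial_{p_j}+\partial_{q_j}$ and
$\partial_{q_j}D=D\partial_{q_j}$, so that
\begin{equation}\label{eq:intertwine}
  \nabla_pD^{n+1}u=(n+1)\nabla_qD^nu .
\end{equation}
Define $X_n:=P_nf_n$ for $n\geq0$. Define $Y_0:=0$ and
$Y_n:=n^{-1/2}P_nDf_{n-1}$ for $n\geq1$. Finally, set
\begin{gather*}
  J_n:=\sqrt n\,X_n+\alpha Y_n,\qquad
  W_n:=(\lambda-\gamma n)X_n+\sqrt n\,Y_n+P_nh_n,\\
  \varrho_n:=g_n-\norm{Y_{n+1}}^2-m\big(e_n-\norm{X_n}^2\big).
\end{gather*}
The next lemma bounds level $n+1$ in terms of level $n$, using only the
Poincar\'e inequality.

\begin{lemma}[Consecutive Hermite levels]\label{lem:step}
For every $n\geq0$ we have $\varrho_n\geq0$ and, for every $\xi\in\mathbb C$,
\begin{equation}\label{eq:step}
  \norm{J_{n+1}}^2+2\re\ip{J_{n+1}}{\xi Y_{n+1}}
  \leq\frac1m\norm{W_n}^2+2\re\ip{W_n}{\xi X_n}+\abs\xi^2\varrho_n .
\end{equation}
\end{lemma}

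\begin{proof}
Write $v^\circ:=v-\Pi_qv$. By Assumption~\ref{ass:PI}, the form
$Q(v,w):=\ip{\nabla_qv}{\nabla_qw}-m\ip vw$ is nonnegative on
$H^1(\pi)\cap\ker\Pi_q$. Taking $\Phi\in\Pi_q\cH_n$ in \eqref{eq:level} shows
that $\Pi_qW_n=0$.

Given $\Psi=D^{n+1}u\in\cP_{n+1}$, let $\Phi:=(n+1)(D^nu)^\circ\in\cP_n$. By
\eqref{eq:intertwine}, $\nabla_q\Phi=\nabla_p\Psi$. Therefore
\[
  \ip{\nabla_qf_n}{\nabla_q\Phi}=\sqrt{n+1}\,\ip{Y_{n+1}}\Psi,\qquad
  \ip{\nabla_pf_{n+1}}{\nabla_q\Phi}=(n+1)\ip{X_{n+1}}\Psi,
\]
and $m\norm\Phi^2+Q(\Phi,\Phi)=(n+1)\norm\Psi^2$. Adding
$\xi\ip{\nabla_qf_n}{\nabla_q\Phi}$ to both sides of \eqref{eq:level} yields
\[
  \sqrt{n+1}\,\ip{J_{n+1}+\xi Y_{n+1}}\Psi
  =\ip{W_n+m\xi X_n^\circ}\Phi+\xi Q(f_n^\circ,\Phi).
\]
By the Cauchy--Schwarz inequality, the modulus of the right-hand side is at most
\[
  \Big(\frac1m\norm{W_n+m\xi X_n^\circ}^2
  +\abs\xi^2Q(f_n^\circ,f_n^\circ)\Big)^{1/2}\sqrt{n+1}\,\norm\Psi .
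\]
The vector $J_{n+1}+\xi Y_{n+1}$ lies in the closure of $\cP_{n+1}$. Taking the
supremum over $\Psi$ and using $\Pi_qW_n=0$, we get
\[
  \norm{J_{n+1}+\xi Y_{n+1}}^2
  \leq\frac1m\norm{W_n}^2+2\re\ip{W_n}{\xi X_n}
  +\abs\xi^2\big(g_n+m\norm{X_n^\circ}^2-m\norm{f_n^\circ}^2\big).
\]
Since $\Pi_qX_n=\Pi_qf_n$, we have
$\norm{f_n^\circ}^2-\norm{X_n^\circ}^2=e_n-\norm{X_n}^2$, and \eqref{eq:step}
follows. Letting $\abs\xi\to\infty$ shows that $\varrho_n\geq0$.
\end{proof}

We will take $\xi=-\frac23i\omega$, multiply \eqref{eq:step} by a weight
$\theta_n$, and add the result to the energy identity. The following lemma
provides weights for which the terms belonging to each level $n\geq2$ have a
nonnegative sum. It is a computation with $2\times2$ matrices, carried out in
Appendix~\ref{app:weights}.

\begin{lemma}[Weights]\label{lem:weights}
Let $\beta>0$, $\gamma\geq0$ and $\omega\in\R$, and suppose that
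$\alpha=2\beta+\gamma$ and $\alpha\beta\leq1$. For $n\geq1$ put
\[
  \beta_n:=\beta-(n-1)\gamma,\qquad
  \frac1{\theta_n}:=\frac{1-\beta^2+\omega^2/3}{\beta}+\frac{n-1}\alpha .
\]
For vectors $X,Y$ in a complex Hilbert space, let
$\sB(X,Y):=\norm X^2-\frac43\omega\im\ip XY$ and
\begin{align*}
  \cI_n(X,Y)&:=\beta_n\norm X^2
   +\theta_n\sB\big((\beta_n+i\omega)X+\sqrt n\,Y,\,X\big),&&n\geq1,\\
  \cO_n(X,Y)&:=\alpha\norm Y^2
   +\theta_{n-1}\sB\big(\sqrt n\,X+\alpha Y,\,Y\big),&&n\geq2.
\end{align*}
Then the following hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $0<\theta_n\leq2\beta$, $\theta_n\abs\omega\leq1$ and
$\frac49\theta_n\omega^2\leq\alpha$. Moreover, $\cO_n\geq0$.
\item $\cI_1(X,Y)=\theta_1\big(\norm X^2+\norm Y^2+2\beta\re\ip XY
-\frac23\omega\im\ip XY\big)$.
\item $\cO_n(X,Y)\geq\cI_n(X,Y)$ whenever $n\geq2$ and $\beta_n>0$.
\end{enumerate}
\end{lemma}

\subsection{Proofs of the decay estimates}

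\paragraph{Low friction.}
The two lemmas give a resolvent bound up to the line $\re\lambda=\Lambda$.

\begin{proposition}[Resolvent bound at low friction]\label{prop:low}
Let Assumption~\ref{ass:PI} hold and $0<\gamma<\alpha m$. If
$\gamma\leq\nu<\Lambda$ in \eqref{eq:resolvent}, then
$\norm f\leq65\norm h/(\Lambda-\nu)$.
\end{proposition}

\begin{proof}
\emph{Step 1: normalization.}
Put $\delta:=(\Lambda-\nu)/5$ and $\beta:=\nu+\delta-\gamma\geq\delta$. For
$c>0$, changing the position variable to $cq$ and dividing
\eqref{eq:resolvent} by $c$ replaces $(m,\alpha,\gamma,\lambda,h)$ by
$(m/c^2,c\alpha,\gamma/c,\lambda/c,h/c)$. It divides $\Lambda$, $\delta$ and
$\beta$ by $c$, so the claim is unchanged. Choosing
$c^2=(2\beta+\gamma)/\alpha$, we may assume that $\alpha=2\beta+\gamma$. Since
$\beta+4\delta=\Lambda-\gamma$, the definition \eqref{eq:low} gives
\[
  \alpha(\beta+4\delta)\leq1,\qquad \alpha(m-1)\geq8\delta .
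\]
Thus Lemma~\ref{lem:weights} applies, and its part (a) yields
\begin{equation}\label{eq:small}
  \frac{\theta_n}{m-1}\leq\frac1{4\delta},\qquad
  \theta_1\delta\leq\alpha\delta\leq\frac15,\qquad \alpha\theta_1\leq2 .
\end{equation}
We abbreviate $\cI_n=\cI_n(X_n,Y_n)$ and $\cO_n=\cO_n(X_n,Y_n)$, and set
\[
  \eta_n:=5\norm{h_n}\norm{f_n}+\frac{\norm{h_n}^2}{2\delta}.
\]
We will use the elementary inequality, valid for $m>1$,
\begin{equation}\label{eq:young}
  \frac1m\norm{v+w}^2\leq\norm v^2+\frac{\norm w^2}{m-1}.
\end{equation}

\emph{Step 2: levels $n\geq1$.}
Since $\beta_n=\nu+\delta-\gamma n$, we have $W_n=V_n+Z_n$ with
\[
  V_n:=(\beta_n+i\omega)X_n+\sqrt n\,Y_n,\qquad Z_n:=P_nh_n-\delta X_n .
\]
Here $\abs{\im\ip{Z_n}{X_n}}\leq\norm{h_n}\norm{f_n}$ and
$\norm{Z_n}^2\leq2\norm{h_n}^2+2\delta^2e_n$. Apply \eqref{eq:step} with
$\xi=-\frac23i\omega$ and then \eqref{eq:young}:
\[
  \sB(J_{n+1},Y_{n+1})\leq\sB(V_n,X_n)+\frac{\norm{Z_n}^2}{m-1}
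  +\frac43\abs\omega\norm{h_n}\norm{f_n}+\frac49\omega^2\varrho_n .
\]
Multiply by $\theta_n$. By Lemma~\ref{lem:weights}(a), \eqref{eq:small} and
$\varrho_n\geq0$,
\[
  \theta_n\sB(J_{n+1},Y_{n+1})-\theta_n\sB(V_n,X_n)
  \leq\alpha\varrho_n+\frac\delta2e_n+\eta_n .
\]
On the other hand, the definition of $\varrho_n$ gives
\[
  \cE_n=\alpha\norm{Y_{n+1}}^2-\beta_n\norm{X_n}^2+\alpha\varrho_n+\delta e_n
  +(\alpha m-\beta_n)\big(e_n-\norm{X_n}^2\big),
\]
and the last term is nonnegative. Combining the last two displays,
\begin{equation}\label{eq:En}
  \cE_n\geq\cO_{n+1}-\cI_n+\frac\delta2e_n-\eta_n,\qquad n\geq1 .
\end{equation}

\emph{Step 3: level zero.}
Because $C_c^\infty$ is dense in $H^1(\mu)$, we have $X_0=f_0$ and
$Y_1=p\cdot\nabla f_0$, so $\norm{Y_1}^2=g_0$. Equation \eqref{eq:level} with
$\Phi=f_0$, and \eqref{eq:step} with $\xi=0$ followed by \eqref{eq:young}, give
\[
  \ip{J_1}{Y_1}=\lambda e_0+\ip{h_0}{f_0},\qquad
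  \norm{J_1}^2\leq\abs\lambda^2e_0+\frac{\norm{h_0}^2}{m-1}.
\]
Let $k:=1+\alpha^2-2\alpha\beta$. Substituting $X_1=J_1-\alpha Y_1$ in
Lemma~\ref{lem:weights}(b), we find
\begin{align*}
  \cI_1&=\theta_1\Big(\norm{J_1}^2+kg_0-2(\alpha-\beta)\re\ip{J_1}{Y_1}
   -\frac23\omega\im\ip{J_1}{Y_1}\Big)\\
  &\leq\theta_1k\,(g_0-e_0)
   +\theta_1\Big(k+\nu^2-2(\alpha-\beta)\nu+\frac{\omega^2}3\Big)e_0+\eta_0 .
\end{align*}
The terms containing $h_0$ were bounded using \eqref{eq:small} and
$\theta_1(2\alpha+\frac23\abs\omega)\leq5$. Since $\alpha-\nu=\beta+\delta$,
the second coefficient equals
\[
  \theta_1\Big(1-\beta^2+\frac{\omega^2}3+\delta^2\Big)
  =\beta+\theta_1\delta^2\leq\beta+\frac\delta2 .
\]
The first coefficient satisfies $\theta_1k\leq\alpha$, because
$\theta_1\leq\beta/(1-\beta^2)$ and
\[
  \alpha(1-\beta^2)-\beta k=(\alpha-\beta)(1-\alpha\beta)\geq0 .
\]
Now $g_0\geq me_0\geq e_0$, as $f_0$ is centered, and
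$\cE_0=\alpha(g_0-e_0)+(\beta+\delta)e_0$. We conclude that
\begin{equation}\label{eq:E0}
  \cE_0\geq\cI_1+\frac\delta2e_0-\eta_0 .
\end{equation}

\emph{Step 4: summation.}
Let $N\geq1$ be the last index with $\beta_N>0$. For $n>N$ we simply use
$\cE_n\geq\delta e_n$. Adding \eqref{eq:E0}, and \eqref{eq:En} for
$1\leq n\leq N$, we obtain from \eqref{eq:energy}
\[
  \re\ip hf\geq\sum_{n=2}^N(\cO_n-\cI_n)+\cO_{N+1}
  +\frac\delta2\norm f^2-\sum_{n=0}^N\eta_n .
\]
The first two terms on the right are nonnegative by Lemma~\ref{lem:weights}.
Hence $\delta^2\norm f^2\leq12\delta\norm f\norm h+\norm h^2$, which implies
$\delta\norm f\leq13\norm h$.
\end{proof}

\paragraph{High friction.}
For all $\alpha,\gamma\geq0$ and $f\in\Dom(\cL)$, Assumption~\ref{ass:PI} gives
\begin{equation}\label{eq:direct}
  \re\ip{-\cL f}f\geq\alpha m\Var_\mu(f_0)+\gamma\sum_{n\geq1}\norm{f_n}^2 .
\end{equation}
Indeed, this is clear on $C_c^\infty$ and passes to the closure. Together with
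momentum reversal, it controls the resolvent off the real axis. We allow
$\alpha=0$ here, for use in Section~\ref{sec:sharp}.

\begin{lemma}[Momentum reversal]\label{lem:flip}
Let Assumption~\ref{ass:PI} hold and $\gamma>\alpha m\geq0$. If $\omega\neq0$ in
\eqref{eq:resolvent}, then
\[
  \Big(\frac{\alpha m+\gamma}2-\nu\Big)\norm f
  \leq\Big(1+\frac{\gamma-\alpha m}{2\abs\omega}\Big)\norm h .
\]
\end{lemma}

\begin{proof}
Let $\sF f(q,p):=f(q,-p)$, so that $\ip f{\sF f}=\sum_n(-1)^n\norm{f_n}^2$. The
operator $\sF\cL$ is symmetric on $C_c^\infty$, and so $\ip{\cL f}{\sF f}$ is
real for $f\in\Dom(\cL)$. Taking the imaginary part of $\ip h{\sF f}$ gives
$\abs\omega\abs{\ip f{\sF f}}\leq\norm h\norm f$. By \eqref{eq:direct},
\[
  \nu\norm f^2+\norm h\norm f
  \geq\frac{\alpha m+\gamma}2\norm f^2-\frac{\gamma-\alpha m}2\ip f{\sF f}.
\]
The two inequalities imply the claim.
\end{proof}

\begin{proposition}[Resolvent bound at high friction]\label{prop:high}
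Let Assumptions~\ref{ass:PI} and~\ref{ass:K} hold with $K<\infty$, and let
$\gamma>\alpha m>0$. If $\alpha m\leq\nu<\Lambda$ in \eqref{eq:resolvent}, then
$\norm f\leq31\Lambda\norm h/(\Lambda-\nu)^2$.
\end{proposition}

\begin{proof}
Put $x:=\nu-\alpha m$ and $\tau:=\Lambda-\nu$. From
$x\leq\gamma-\nu\leq\Gamma(\nu)$ and $x\Gamma(\nu)\leq m$ we get
$x\leq\sqrt m$. As $\ell\geq m$,
\begin{equation}\label{eq:Gamma}
  \Gamma(\nu)\geq\gamma-x+\frac m{\gamma-x/2}\geq2\sqrt m-\frac x2
  \geq\frac32\sqrt m\geq\frac32x .
\end{equation}
The same computation at $\nu=\Lambda$ gives
$\Gamma(\Lambda)\geq\frac32(x+\tau)$. Since
$\Gamma(\nu)\leq\Gamma(\Lambda)+\tau$,
\begin{equation}\label{eq:margin}
  \frac m{\Gamma(\nu)}\geq\frac{(x+\tau)\Gamma(\Lambda)}{\Gamma(\Lambda)+\tau}
  \geq x+\frac\tau3 .
\end{equation}

Suppose first that $\omega=0$. Let $\psi:=A_q^{-1}f_0$ and
$\Phi:=p\cdot\nabla\psi$. Assumption~\ref{ass:K} extends from the core to
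$\Dom(A_q)$, so
\[
  \ip{Df_0}\Phi=e_0,\qquad\norm\Phi^2\leq\frac{e_0}m,\qquad
  \norm{\nabla_q\Phi}^2\leq\frac{\ell e_0}m .
\]
Let $\cE_+:=\sum_{n\geq1}\cE_n$, a sum of nonnegative terms because
$\nu<\gamma$. Equation \eqref{eq:level} with $n=1$ and the Cauchy--Schwarz
inequality give
\[
  \sqrt{me_0}\leq\alpha\sqrt{\ell g_1}+(\gamma-\nu)\sqrt{e_1}
  +\sqrt{2\ell e_2}+\norm h
  \leq\sqrt{\Gamma(\nu)\cE_+}+\norm h .
\]
Hence $\Gamma(\nu)\cE_+\geq me_0-2\sqrt{me_0}\norm h$. We use
\eqref{eq:Gamma} and \eqref{eq:margin} to bound $\cE_+$ from below, and
\eqref{eq:energy} with $\cE_0\geq-xe_0$ to bound it from above:
\[
  \Big(x+\frac\tau3\Big)e_0-\frac43\norm h\norm f
  \leq\cE_+\leq xe_0+\norm h\norm f .
\]
Thus $\tau e_0\leq7\norm h\norm f$. Moreover,
$\cE_+\geq(\gamma-\nu)\sum_{n\geq1}e_n$ and $\gamma-\nu\geq\max\{x,\tau\}$, so
$\sum_{n\geq1}e_n\leq e_0+\norm h\norm f/\tau$. Altogether,
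$\norm f\leq15\norm h/\tau$.

If $\abs\omega\leq\tau/30$, apply this bound with $h+i\omega f$ in place of $h$
to get $\norm f\leq30\norm h/\tau$. If $\abs\omega>\tau/30$, put
$\tau':=(\alpha m+\gamma)/2-\nu\geq\tau$. Then
$(\gamma-\alpha m)/2=\tau'+x$, and Lemma~\ref{lem:flip} gives
\[
  \norm f\leq\frac1{\tau'}\Big(1+\frac{30(\tau'+x)}\tau\Big)\norm h
  \leq\frac{31\tau+30x}{\tau^2}\norm h .
\]
Since $\tau+x\leq\Lambda$, the claim holds in both cases.
\end{proof}

\paragraph{From the resolvent to the semigroup.}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(i)}]
By Proposition~\ref{prop:semigroup} and the continuity of $\Lambda$, we may
assume that $\alpha,\gamma>0$. Let $\nu_{\rm dir}:=\min\{\alpha m,\gamma\}$ and
fix $t>0$. By \eqref{eq:direct}, $\norm{S_t}_0\leq e^{-\nu_{\rm dir}t}$. This
proves \eqref{eq:main} if $\Lambda-1/t\leq\nu_{\rm dir}$, and in particular if
$\gamma=\alpha m$, or if $\gamma>\alpha m$ and $K=\infty$. From now on assume
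that $\nu:=\Lambda-1/t>\nu_{\rm dir}$.

By \eqref{eq:direct} and Propositions~\ref{prop:low} and~\ref{prop:high}, the
operator $-\cL$ on $L_0^2(\pi)$ has no approximate eigenvalue in the half-plane
$\{\re\lambda<\Lambda\}$. This half-plane is connected and meets the resolvent
set, and every boundary point of the spectrum is an approximate eigenvalue. So
the half-plane contains no spectrum. On the line $\re\lambda=\nu$, the
resolvent has norm at most $M:=65\Lambda t^2$.

For an analytic semigroup, the growth bound equals the spectral bound
\cite[Corollary~IV.3.12]{EN}. Thus, for $f\in\Dom(\cL)\cap L_0^2(\pi)$, the
function $w(s):=e^{\nu s}S_sf$ decays exponentially in the graph norm.
Following \cite{HS}, let $\chi(s):=\min\{\nu s,1\}$ for $s\geq0$, and extend
$\chi w$ by zero to $s<0$. Then $(\partial_s-\cL-\nu)(\chi w)=\chi'w$, and
Plancherel's theorem gives
\[
  \int_0^\infty\norm{\chi w}^2\,\dd s
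  \leq M^2\nu^2\int_0^{1/\nu}\norm w^2\,\dd s\leq e^2M^2\nu\norm f^2 .
\]
If $\nu t\geq2$, then for $s\in[t-1/\nu,t]$ we have $\chi(s)=1$ and
$\norm{w(t)}\leq e\norm{w(s)}$. Averaging over this interval gives
$\norm{w(t)}\leq e^2\nu M\norm f$. If $\nu t<2$, then
$\norm{w(t)}\leq e^2\norm f$. Since $\nu M\leq65(\Lambda t)^2$ and
$e^{-\nu t}=e^{1-\Lambda t}$, we obtain \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:order}]
Let $\nu_0:=m\gamma/(m+K+\gamma^2)\leq\gamma$. If $\gamma\leq\alpha m$, then
\eqref{eq:low} gives $\nu^\sharp/2\leq\Lambda\leq\nu^\sharp$. If
$\gamma>\alpha m$ and $K=\infty$, then $\Lambda=\nu^\sharp$. In the remaining
case, $\Lambda\leq\gamma$ and
\[
  \frac\gamma2+\frac\ell\gamma\leq\Gamma(\Lambda)
  \leq\gamma+\alpha\ell+\frac{2\ell}\gamma .
\]
The first inequality gives $\Lambda\leq\alpha m+2\nu_0$, hence
$\Lambda\leq2\nu^\sharp$. We claim that $\Lambda\geq(\alpha m+\nu_0)/3$. This is
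clear if $\Lambda=(\alpha m+\gamma)/2$. It is also clear if $\alpha\gamma\geq1$,
since then $\nu_0\leq\alpha m\leq\Lambda$. Otherwise
$\Lambda-\alpha m=m/\Gamma(\Lambda)\geq\nu_0/3$ by the second inequality. The
remaining assertions follow from Theorem~\ref{thm:main} and the bound
$(1+y)^2\leq4e^{y/2}$ for $y\geq0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
Sufficiency is Theorem~\ref{thm:main}(i) with $K=\infty$. Conversely, let
$u\in C_c^\infty(\R^d)$ be real and $v:=u-\int u\,\dd\mu$. For $\gamma>0$,
\[
  -\frac{\dd}{\dd t}\ip{S_tv}v
  =\alpha\ip{\nabla_qS_tv}{\nabla u}+\ip{S_tv}{p\cdot\nabla u},\qquad
  \alpha\int_0^\infty\norm{\nabla_qS_tv}^2\,\dd t\leq\norm v^2 .
\]
Hence $\norm v^2-\ip{S_Tv}v\leq(\sqrt{\alpha T}+T)\norm v\norm{\nabla u}$. This
extends to $\gamma=0$ by Proposition~\ref{prop:semigroup}. Choosing $T$ with
$\norm{S_T}_0\leq1/2$ gives a Poincar\'e inequality.
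\end{proof}

\section{Optimality of the Rate}\label{sec:sharp}

Gaussian targets account for the values $(\alpha m+\gamma)/2$ and
$\gamma+1/\alpha$. For the cubic root we use radial potentials in high
dimension, for which three quadratic observables span an almost invariant
subspace.

\begin{lemma}[Radial potentials]\label{lem:radial}
Let $m>0$ and $0\leq K<\infty$. For $d\geq2$ there are potentials
$U_d\in C^2(\R^d)$ with the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $-K\Id\preceq\nabla^2U_d\preceq(2\ell+K)\Id$, and
$\abs{\nabla U_d(q)}\to\infty$ as $\abs q\to\infty$.
\item The Poincar\'e constant is at least $m-o(1)$ as $d\to\infty$.
\item If $\alpha m<\nu<\gamma$ and $(\nu-\alpha m)\Gamma(\nu)=m$, there are unit
vectors $F_d\in\Dom(\cL)\cap L_0^2(\pi)$ with $\norm{(\cL+\nu)F_d}\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define $\varphi$ on $[0,\infty)$ by $\varphi(0)=\varphi'(0)=0$ and
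\[
  \varphi''(x)=-K+2(\ell+K)\min\{\abs{x-1},1\}.
\]
Then $\varphi'(1)=\ell$ and $\varphi''(1)=-K$. Let $r_0:=\sqrt{(d-1)/\ell}$,
write $r=\abs q$ and $x=r/r_0$, and set $U_d(q):=r_0^2\varphi(x)$. The
eigenvalues of $\nabla^2U_d$ are $\varphi''(x)$ and $k:=\varphi'(x)/x$, and
$\nabla U_d=kq$. This gives (a).

The law of $r$ has density proportional to $e^{-V}$, where
$V(r)=r_0^2\varphi(r/r_0)-(d-1)\log r$. We have $V'(r_0)=0$. Since
$1-x^{-2}\leq2\min\{\abs{x-1},1\}$, we also have
$V''=\varphi''(x)+\ell x^{-2}\geq m$. By the Bakry--\'Emery criterion
\cite{BGL}, this law satisfies a Poincar\'e inequality with constant $m$.
Integration by parts and $(r-r_0)V'\geq m(r-r_0)^2$ give
\begin{equation}\label{eq:moments}
  \E(x-1)^2\leq\frac1{mr_0^2},\qquad \E(x-1)^4\leq\frac3{m^2r_0^4}.
\end{equation}

To prove (b), split a real test function into its spherical average and a
remainder $v$. The splitting is orthogonal both in $L^2(\mu)$ and for the
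Dirichlet form, and the radial part has just been treated. Put
$w:=\min\{1,1/x\}$ and $\eta^2:=\E(1-w^2)\leq1$. By \eqref{eq:moments},
$\eta\to0$. The unit sphere has spectral gap $d-1$, and
$(d-1)/r^2\geq mw^2$. Hence
\[
  \norm{\nabla v}^2\geq\norm{\partial_rv}^2+m\norm{wv}^2
  \geq m\big(\norm{v-\bar v}^2+\norm{wv}^2\big),
\]
where $\bar v$ is the average of $v$ over $r$ in a fixed direction. The triangle
inequality gives $\norm{\sqrt{1-w^2}\,v}\leq\norm{v-\bar v}+\eta\norm v$, and so
$\norm v^2-\norm{wv}^2\leq\norm{v-\bar v}^2+3\eta\norm v^2$. Therefore
$\norm{\nabla v}^2\geq m(1-3\eta)\norm v^2$.

For (c), consider the functions
\[
  \xi_0:=\frac{\abs q^2-r_0^2}{2r_0},\qquad
  \xi_1:=\frac{p\cdot q}{r_0},\qquad
  \xi_2:=\frac{\abs p^2-d}{r_0},\qquad
  \zeta:=A_q\xi_0=\frac{k\abs q^2-d}{r_0}.
\]
Polynomials belong to $\Dom(\cL)$ by a cutoff argument, since $\nabla U_d$ grows
linearly and $\pi$ has all moments. Direct computation gives
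\[
  \cL\xi_0=\xi_1-\alpha\zeta,\qquad
  \cL\xi_1=\xi_2-\zeta-(\alpha k+\gamma)\xi_1,\qquad
  \cL\xi_2=-2k\xi_1-2\gamma\xi_2 .
\]
Next,
\[
  \zeta-m\xi_0=r_0\Big(x\varphi'(x)-\ell-\frac m2(x^2-1)\Big)-\frac1{r_0}.
\]
The expression in parentheses vanishes at $x=1$ together with its derivative,
and its derivative is Lipschitz. It is thus $O((x-1)^2)$, and
\eqref{eq:moments} gives $\norm{\zeta-m\xi_0}=O(1/r_0)$. Likewise,
$\norm{(k-\ell)\xi_1}^2=\E(\varphi'(x)-\ell x)^2=O(1/r_0^2)$.

Let $b:=(\nu-\alpha m)/m$ and $F:=\xi_0+b\xi_1+b\xi_2/(2\gamma-\nu)$. Replacing
$\zeta$ by $m\xi_0$ and $k$ by $\ell$, we find in $L^2(\pi)$ that
\[
  (\cL+\nu)F=\big(1-b\Gamma(\nu)\big)\xi_1+O(1/r_0)=O(1/r_0).
\]
The functions $\zeta,\xi_1,\xi_2$ are centered, so the mean of $F$ is
$O(1/r_0)$. The part of $F$ that is odd in $p$ has norm
$b\norm{\xi_1}\to b>0$. Centering and normalizing $F$ gives $F_d$.
\end{proof}

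\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(ii)}]
If $\lambda$ lies in the spectrum of $-\cL$ on $L_0^2(\pi)$, then
$e^{-\lambda t}$ lies in that of $S_t$ \cite[Theorem~IV.3.6]{EN}, and
$\norm{S_t}_0\geq e^{-t\re\lambda}$. It suffices to find a spectral point with
$\re\lambda\leq\Lambda+\varepsilon$.

Take first $U(q)=aq^2/2$ on $\R$ with $a\geq m$. The span of $q$ and $p$ is
invariant, and the eigenvalues of $-\cL$ on it solve
\[
  (\lambda-\alpha a)(\lambda-\gamma)+a=0 .
\]
For $a=m$, one of them has real part at most $(\alpha m+\gamma)/2$. For
$\alpha>0$ and $a\to\infty$, one of them tends to $\gamma+1/\alpha$. This settles
the case $\gamma\leq\alpha m$, and also the case $\Lambda=(\alpha m+\gamma)/2$.

It remains to treat $\gamma>\alpha m$ with $\Lambda<(\alpha m+\gamma)/2$. Since
$\Lambda\to\alpha m$ as $K\to\infty$, we may assume that $K<\infty$. We may also
assume that $\Lambda+\varepsilon<(\alpha m+\gamma)/2$. Choose $\bar m>m$ so close
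to $m$ that $\bar\Lambda:=\Lambda(\bar m,K,\alpha,\gamma)$ is still a root of the
corresponding cubic and $\abs{\bar\Lambda-\Lambda}\leq\varepsilon/2$. Let $U_d$
be given by Lemma~\ref{lem:radial} for $(\bar m,K)$. For large $d$ it satisfies
Assumption~\ref{ass:PI} with constant $m$.

Suppose that, for infinitely many $d$, the disc
$\abs{\lambda-\bar\Lambda}\leq\varepsilon/2$ contains no spectrum. On its
boundary, Lemma~\ref{lem:flip} gives
$\norm{(\cL+\lambda)^{-1}}\leq C_1/\abs{\im\lambda}$ with $C_1$ independent of
$d$, while
$\abs{(\lambda-\bar\Lambda)^2-\varepsilon^2/4}=\varepsilon\abs{\im\lambda}$. The
maximum principle, applied to
\[
  \lambda\longmapsto
  \big((\lambda-\bar\Lambda)^2-\varepsilon^2/4\big)(\cL+\lambda)^{-1},
\]
yields $\norm{(\cL+\bar\Lambda)^{-1}}\leq4C_1/\varepsilon$. This contradicts
Lemma~\ref{lem:radial}(c). So the disc contains a spectral point for all large
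$d$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have determined the worst-case $L^2$ decay exponent of HFHR dynamics in terms
of the Poincar\'e constant, a lower curvature bound and the two diffusion
coefficients. When $\gamma\leq\alpha m$, curvature plays no role, Gaussian
targets are extremal, and the rate saturates at $\gamma+1/\alpha$ rather than at
$\gamma$. We have not optimized the polynomial prefactor in \eqref{eq:main}. It
also remains to be seen whether a discretization can benefit from very low
friction, since the Girsanov bound of \cite{LWWZ} contains a factor $1/\gamma$.

\appendix

\section{Construction of the Semigroup}\label{app:semigroup}

\begin{proof}[Proof of Proposition~\ref{prop:semigroup}]
The operator $\cL$ is dissipative on $C_c^\infty$. By the Lumer--Phillips
theorem, it suffices to show that a real $f\in L^2(\pi)$ orthogonal to
$(1-\cL)C_c^\infty$ vanishes. Such an $f$ solves $f=\cL^\dagger f$ in
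distributions, where $\cL^\dagger$ is obtained from $\cL$ by changing the sign
of $\cL_{\rm ham}$. This operator has constant second-order coefficients and a
$C^1$ drift. By Friedrichs' commutator lemma, the mollifications $f^\epsilon$
satisfy $f^\epsilon-\cL^\dagger f^\epsilon\to0$ in $L^2_{\rm loc}$.

Let $\chi(q,p):=\chi_0(q/R_1)\chi_0(p/R_2)$, where $\chi_0\in C_c^\infty$ is
real and equals one near the origin. Testing against $\chi^2f^\epsilon$ gives,
as $\epsilon\to0$,
\begin{multline*}
  \norm{\chi f^\epsilon}^2+\alpha\norm{\nabla_q(\chi f^\epsilon)}^2
  +\gamma\norm{\nabla_p(\chi f^\epsilon)}^2\\
  =\alpha\norm{f^\epsilon\nabla_q\chi}^2
  +\gamma\norm{f^\epsilon\nabla_p\chi}^2+I_1-I_2+o(1).
\end{multline*}
Here, by integration by parts and the product form of $\chi$,
\begin{align*}
  I_1&:=\int(f^\epsilon)^2\chi\,p\cdot\nabla_q\chi\,\dd\pi
   =2\ip{\nabla_p(\chi f^\epsilon)}{f^\epsilon\nabla_q\chi},\\
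  I_2&:=\int(f^\epsilon)^2\chi\,\nabla U\cdot\nabla_p\chi\,\dd\pi
   =2\ip{\nabla_q(\chi f^\epsilon)}{f^\epsilon\nabla_p\chi}.
\end{align*}
If $\alpha>0$, we absorb $I_2$ by Young's inequality and let $\epsilon\to0$:
\[
  \norm{\chi f}^2\leq\alpha\norm{f\nabla_q\chi}^2
  +\Big(\gamma+\frac1\alpha\Big)\norm{f\nabla_p\chi}^2
  +\int f^2\chi\,p\cdot\nabla_q\chi\,\dd\pi .
\]
Letting $R_1\to\infty$ and then $R_2\to\infty$ gives $f=0$. If $\alpha=0$, then
$\gamma>0$. In that case we absorb $I_1$ instead and let $R_2\to\infty$ first,
using that $\nabla U$ is locally bounded.

Continuity in $(\alpha,\gamma)$ follows from the Trotter--Kato theorem, since the
generators converge on the common core $C_c^\infty$. For $\alpha,\gamma>0$, the
form $\mathfrak a+\ip\cdot\cdot$ is bounded and coercive on $H^1(\pi)$. The
operator associated with $-\mathfrak a$ therefore generates an analytic
semigroup. It extends $(\cL,C_c^\infty)$, so it equals the closure. Finally,
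$\mathfrak a(1,\cdot)=\mathfrak a(\cdot,1)=0$ shows that constants and means are
preserved, and this passes to the limits $\alpha\to0$ and $\gamma\to0$.
\end{proof}

\section{Verification of the Weights}\label{app:weights}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Since $2\beta^2\leq\alpha\beta\leq1$, we have
$0<\theta_n\leq\beta/(\frac12+\frac13\omega^2)$. This gives
$\theta_n\leq2\beta$, $\theta_n\abs\omega\leq\beta\sqrt{3/2}\leq1$ and
$\frac49\theta_n\omega^2\leq\frac43\beta\leq\alpha$. Together with
$\sB(X,Y)\geq-\frac49\omega^2\norm Y^2$, this proves (a).

Write $j:=\ip XY$. Expanding the squares,
\begin{align*}
  \sB\big((\beta_n+i\omega)X+\sqrt n\,Y,X\big)
  &=\Big(\beta_n^2-\frac{\omega^2}3\Big)\norm X^2+n\norm Y^2
   +2\sqrt n\Big(\beta_n\re j-\frac\omega3\im j\Big),\\
  \sB\big(\sqrt n\,X+\alpha Y,Y\big)
  &=n\norm X^2+\alpha^2\norm Y^2
   +2\sqrt n\Big(\alpha\re j-\frac{2\omega}3\im j\Big).
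\end{align*}
The first identity with $n=1$ proves (b).

For (c), fix $n\geq2$ with $\beta_n>0$, and introduce
\[
  G:=\frac\alpha\beta,\quad b:=\frac{\beta_n}\alpha,\quad
  s_0:=G-1-\alpha\beta,\quad s:=s_0+\frac{G\omega^2}3,\quad
  r:=\frac{\theta_{n-1}}{\theta_n},\quad\sigma:=2r-1 .
\]
Then
\[
  G\geq2,\qquad 0<b\leq\frac1G,\qquad s_0\geq G-2,\qquad
  s\geq s_0+\frac23\omega^2 .
\]
Also $\alpha/\theta_n=n+s$, so that $r=(n+s)/(n-1+s)\in(1,2]$. The two
expansions give
\[
  \frac{\cO_n-\cI_n}{\theta_n}
  =a_1\norm X^2+a_2\norm Y^2
  +2\sqrt n\Big(\alpha(r-b)\re j-\frac{\sigma\omega}3\im j\Big),
\]
where
\[
  a_1:=rn-\frac{\beta_n}{\theta_n}-\beta_n^2+\frac{\omega^2}3,\qquad
  a_2:=s+r\alpha^2 .
\]
We have
$\beta_n/\theta_n=(n-1+G)b-\beta\beta_n+\beta_n\omega^2/(3\beta)$ and
$0<\beta_n\leq\beta$. Hence $a_1\geq a_0:=rn-(n-1+G)b$. From $Gb\leq1$ and
$b\leq1/2$ we get
\begin{equation}\label{eq:a0}
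  a_0-(r-b)=(n-2)(r-b)+r-Gb\geq r-1,\qquad
  a_0\geq\frac{n\sigma-1}2>0 .
\end{equation}
As $\abs j\leq\norm X\norm Y$, it suffices to prove that
$a_0a_2\geq n\alpha^2(r-b)^2+n\sigma^2\omega^2/9$. This follows from
$\Delta_1+\Delta_2\geq0$, where
\[
  \Delta_1:=a_0(s_0+r\alpha^2)-n\alpha^2(r-b)^2,\qquad
  \Delta_2:=\omega^2\Big(\frac23a_0-\frac{n\sigma^2}9\Big).
\]
Using $n(r-b)=a_0+(G-1)b$ and $\alpha^2b=\alpha\beta_n$, we can write
\[
  \Delta_1=a_0(s_0+\alpha\beta_n)-\alpha\beta_n(G-1)(r-b).
\]
Since $\alpha\beta_n\leq1$ and $s_0\geq G-2$, we have
$\alpha\beta_n(G-1)\leq s_0+\alpha\beta_n$. With \eqref{eq:a0}, this yields
\[
  \Delta_1\geq(s_0+\alpha\beta_n)(r-1)\geq0,\qquad
  \Delta_2\geq\frac{\omega^2}9\big(n\sigma(3-\sigma)-3\big).
\]
If $\sigma\leq2$, then $\sigma(3-\sigma)\geq2$ and $\Delta_2\geq0$.

If $2<\sigma\leq3$, then $r>3/2$, which forces $n=2$ and $s<1$. Thus
$\omega^2<3/2$ and $\Delta_2\geq-\omega^2/3>-1/2$. On the other hand,
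\[
  s_0+\alpha\beta_2=G-1-\alpha\gamma=1+\gamma\Big(\frac1\beta-\alpha\Big)\geq1,
\]
so $\Delta_1>1/2$. In both cases $\Delta_1+\Delta_2\geq0$.
\end{proof}

\end{document}
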